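\documentclass[12pt]{article}
\usepackage[margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}

\title{Determining the score accuracy required by classifier-free guidance through the Fokker--Planck residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional diffusion models are usually sampled with classifier-free guidance. Standard convergence theory does not cover this practice, because guidance moves particles away from the distribution on which the scores were trained. We determine how accurate the scores must be. Consider a class of probability at least $1/K$, a guidance weight $w>0$ and a sampler with stochasticity $\eta\ge0$, and let $\kappa\in(0,w]$ solve
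\[
(1+\eta)^2(w-\kappa)^2=4\eta\,\kappa(1+\kappa).
\]
For arbitrary data in any dimension, we prove that the Kullback--Leibler divergence of the guided distribution from the class distribution is at most $\kappa\log K$, and that the constant $\kappa$ is optimal. For $\eta>0$ and $K\to\infty$, a squared score error of $K^{-\xi}$ suffices to reproduce the guided distribution if $\xi>\kappa$, while for $\xi<\kappa$ no algorithm can succeed on all data. The exponent equals $w$ for the probability flow ODE. Its minimum $w^2/(1+2w)$ is attained only by the reverse SDE, for which we also show that a number of steps nearly linear in the dimension and polylogarithmic in $K$ is enough. The upper bounds rest on the log-Fokker--Planck residual of a more weakly guided potential.
\end{abstract}

\section{Introduction}

Score-based diffusion models \cite{Ho20,Song21} generate samples by reversing a noising process, with either a stochastic differential equation (SDE) or an ordinary differential equation (ODE). Their main theoretical guarantee states that the reverse SDE samples accurately, for essentially arbitrary data, once the score is accurate in mean square under the noised data distribution \cite{Chen23,Benton24}. This is the error that training minimises.

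Conditional models are rarely sampled in the way this guarantee assumes. Let $p$ be the noised distribution of the requested class and $q$ that of all the data. Guidance \cite{Dhariwal21,Ho22} replaces the score $\nabla\log p$ by
\[
(1+w)\nabla\log p-w\nabla\log q,\qquad w>0.
\]
The particles then follow neither $p$ nor the tilted density proportional to $p^{1+w}q^{-w}$ \cite{Bradley24,Chid24}. They may visit regions that hardly contribute to the training loss, and any positive score error can be ruinous if the guidance is strong enough \cite{Chid24}. This leaves two questions. How far from the training distribution can guidance move the particles? How small must the training error be for guided sampling to be reliable?

We answer them with an idea of Deveney, Stanczuk, Kreusser, Budd and Sch\"onlieb \cite{Dev23}. To compare unguided ODE and SDE samplers, they regard the potential that drives a sampler as an approximate solution of that sampler's own log-Fokker--Planck equation. They observe that its residual there equals its residual in the forward equation, and they study the case where this residual is small. A guided potential can have a large residual. However, that residual has a sign, and it can be used to pay for a change in the guidance weight.

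\textbf{Our contributions}: We identify an explicit exponent $\kappa$ that answers both questions in the worst case over the data. We bound the divergence between the guided and class distributions by $\kappa\log K$, for deterministic and stochastic samplers alike (Theorem \ref{thm:shift}). For stochastic samplers, we show that a squared score error $K^{-\xi}$ under the \emph{training} distribution suffices whenever $\xi>\kappa$ (Theorem \ref{thm:score}), and we extend this to the discrete DDPM sampler (Theorem \ref{thm:ddpm}). These results assume no smoothness, convexity or separation of the classes. A one-dimensional example shows that $\kappa$ cannot be lowered, for any guidance weight and any stochasticity (Theorem \ref{thm:sharp}).

\subsection{Related work}

The guarantees in \cite{Chen23,Benton24}, and the statistical theory of conditional models in \cite{Fu24}, concern $w=0$. Their use of Girsanov's theorem carries over to $w>0$ if one assumes that the score error is small under the guided distribution itself, but training does not control that quantity. For the ODE, mean square accuracy does not give a total variation guarantee even without guidance \cite{Li24}. For this reason our results on learned scores concern stochastic samplers.

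The guided dynamics have been analysed for Gaussian mixtures and for one-dimensional mixtures in \cite{Wu24,Bradley24,Chid24}. In \cite{Pav25}, methods from statistical physics are used to argue that the distortion caused by guidance disappears in high dimension. The closest results for general data are \cite{LiJiao25,Azan25}. They apply It\^o calculus to the classifier probability along the guided reverse SDE and show that guidance improves classifier confidence. The second work also shows that the support is preserved. Our identity \eqref{eq:pathratio} is a computation of this kind, and it is special to the reverse SDE. To our knowledge, neither the optimal divergence bound across samplers nor matching upper and lower bounds on the required score accuracy were known.

Fokker--Planck residuals serve as regularisers in \cite{Lai23,Dev23} and are adapted to a plug-in form of conditioning in \cite{Chen26}. The residual of the guided potential and its Feynman--Kac interpretation appear in \cite{Skreta25}, where they provide importance weights. Lemma \ref{lem:FK} is a version of that observation, and we do not claim it as new. The new steps are to apply it at an optimised weight below the one the sampler uses, and to construct the matching example.

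\subsection{Outline}

Section \ref{sec:models} introduces the guided dynamics and their residual. Section \ref{sec:theory} proves the upper bounds, and Section \ref{sec:example} gives the example that matches them. Three auxiliary estimates are proved in the appendix.

\section{Guided diffusion models}\label{sec:models}

\subsection{Assumptions and notation}

Let $q_0$ be the law of the data on $\R^d$ and $p_0$ the law of one class. The forward process is $x_t=x_0+W_t$, where $W$ is a Brownian motion. Forward SDEs of the form $dx_t=-c(t)x_t\,dt+g(t)\,dW_t$ reduce to this one by deterministic changes of scale and time. We write $p_t$ and $q_t$ for the densities of $x_t$ when $x_0\sim p_0$ and $x_0\sim q_0$, respectively.

Sampling runs from time $T$ down to a time $\delta\in(0,T)$. We use the reverse time $\tau=T-t$ and write $\bar f(x,\tau)=f(x,T-\tau)$. We denote total variation distance by $\TV$ and Kullback--Leibler divergence by $D_{KL}$. For $\alpha>1$, the R\'enyi divergence is $D_\alpha(\rho\|p)=\frac1{\alpha-1}\log\int(\rho/p)^\alpha p$.

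\begin{assumptions}\label{ass}
The law $q_0$ has a finite first moment, and $p_0\le Kq_0$ as measures for some $K\ge1$. The learned scores $s^p_\theta,s^q_\theta\colon\R^d\times[\delta,T]\to\R^d$ are continuous. They are locally Lipschitz and of at most linear growth in $x$, uniformly in $t$.
\end{assumptions}

These assumptions hold throughout. The inequality $p_0\le Kq_0$ is satisfied by any class of probability at least $1/K$, for instance by each of $K$ equally likely classes. No bound below depends on the Lipschitz or growth constants.

\subsection{Particle dynamics}

For $k\ge0$, define
\[
\ell_t=\frac{p_t}{q_t}\le K,\qquad a(\cdot,t)=\nabla\log\ell_t,\qquad u_k(\cdot,t)=\log p_t+k\log\ell_t .
\]
We call $u_k$ the \emph{guided potential} of weight $k$. For $\eta\ge0$, the \emph{guided sampler} is
\begin{equation}\label{eq:sampler}
dY_\tau=\frac{1+\eta}{2}\nabla\bar u_k(Y_\tau,\tau)\,d\tau+\sqrt\eta\,dB_\tau,\qquad Y_0\sim p_T,
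\end{equation}
where $B$ is a Brownian motion. This is the probability flow ODE if $\eta=0$ and the reverse SDE if $\eta=1$. The drift is smooth and grows at most linearly (Lemma \ref{lem:growth}), so there is a unique solution on $[0,T-\delta]$. We denote its law by $\PP^k$ and the corresponding expectation by $\E^k$.

We fix the weight $w>0$ that is used for sampling. The \emph{guided distribution} $\rho_t$ is the law of $Y_{T-t}$ under $\PP^w$.

\subsection{Approximate particle dynamics}

In practice, $\nabla u_w$ in \eqref{eq:sampler} is replaced by $s_\theta=(1+w)s^p_\theta-ws^q_\theta$, and the initial law by $\pi=\mathcal N(0,TI)$. We call the resulting marginals $\rho^\theta_t$. The score error is
\begin{equation}\label{eq:eps}
\varepsilon^2=\int_\delta^T\mathcal E(t)\,dt,\qquad
\mathcal E(t)=\int\Big(|s^p_\theta-\nabla\log p_t|^2+|s^q_\theta-\nabla\log q_t|^2\Big)p_t\,dx .
\end{equation}
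Averaged over the classes, $\varepsilon^2$ is the sum of the conditional and unconditional score matching objectives with likelihood weighting. The error $e_\theta=s_\theta-\nabla u_w$ and the initial law satisfy
\begin{equation}\label{eq:basic}
\int|e_\theta(\cdot,t)|^2p_t\,dx\le2(1+w)^2\mathcal E(t),\qquad
\TV(p_T,\pi)\le\frac{m_1}{\sqrt{2\pi T}},
\end{equation}
where $m_1=\int|x|\,dp_0$. The first bound is the Cauchy--Schwarz inequality. The second follows by averaging the total variation distance between two shifted Gaussians.

\subsection{Mean-field equations and the residual}

As in \cite{Dev23}, we associate with a potential $u$ its pointwise \emph{log-Fokker--Planck residual}
\[
R[u]=\partial_tu-\tfrac12\Delta u-\tfrac12|\nabla u|^2 .
\]
Let $L=\frac{1+\eta}2\nabla\bar u\cdot\nabla+\frac\eta2\Delta$ be the generator of the sampler driven by $u$, and let $\nu=\exp(\bar u)$. Then $L^*\nu=-\frac{1+\eta}2\Delta\nu+\frac\eta2\Delta\nu=-\frac12\Delta\nu$, and hence
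\begin{equation}\label{eq:transfer}
\partial_\tau\nu=L^*\nu-\overline{R[u]}\,\nu .
\end{equation}
Every sampler therefore sees the same residual. For $\eta=1$, this is the identity between forward and reverse residuals in \cite{Dev23}.

We have $R[\log p]=R[\log q]=0$, and any two vectors satisfy
\[
|(1+k)y-kz|^2=(1+k)|y|^2-k|z|^2+k(1+k)|y-z|^2 .
\]
It follows that
\begin{equation}\label{eq:res}
R[u_k]=-\tfrac12k(1+k)|a|^2 .
\end{equation}

\begin{lemma}\label{lem:FK}
Let $k,\eta\ge0$ and $A_\tau=\int_0^\tau|\bar a(Y_\sigma,\sigma)|^2d\sigma$. For every Borel function $f\ge0$ and every $t=T-\tau\in[\delta,T]$,
\begin{equation}\label{eq:FK}
\E^k\Big[\ell_T(Y_0)^k\exp\big(\tfrac12k(1+k)A_\tau\big)f(Y_\tau)\Big]\le\int f\,\ell_t^k\,p_t\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Put $\nu=\exp(\bar u_k)$ and $c=\frac12k(1+k)|\bar a|^2$. By \eqref{eq:transfer} and \eqref{eq:res}, $\partial_\tau\nu=L^*\nu+c\nu$.

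If $\eta=0$, let $\Phi_\tau$ be the flow of \eqref{eq:sampler}. By Liouville's formula, $\nu(\Phi_\tau,\tau)\det D\Phi_\tau$ has logarithmic derivative $c(\Phi_\tau,\tau)$. A change of variables gives \eqref{eq:FK} with equality.

If $\eta>0$, take $0\le f\in C_c^\infty(\R^d)$ and an open ball $\Omega$ containing its support. Let $\phi$ be the smooth solution of
\[
\partial_\sigma\phi+L\phi+c\phi=0\ \text{ in }\Omega\times[0,\tau),\qquad \phi=0\ \text{ on }\partial\Omega,\qquad\phi(\cdot,\tau)=f .
\]
Then $\phi\ge0$, so its outward normal derivative is nonpositive. Green's formula gives
\[
\frac d{d\sigma}\int_\Omega\phi\nu\,dx=\int_\Omega(\phi L^*\nu-\nu L\phi)\,dx=-\frac\eta2\int_{\partial\Omega}\nu\,\partial_n\phi\ge0 .
\]
Thus $\int_\Omega\phi(\cdot,0)\ell_T^kp_T\le\int f\ell_t^kp_t$. By the Feynman--Kac formula, the left side is the expectation in \eqref{eq:FK} restricted to paths that stay in $\Omega$. Monotone convergence as $\Omega\uparrow\R^d$ proves \eqref{eq:FK} for such $f$. This is an inequality between two locally finite measures, so it extends to all Borel $f\ge0$.
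\end{proof}

\section{Theoretical results on guided sampling}\label{sec:theory}

For $\alpha\ge1$, let $\kappa_\alpha$ be the unique solution $k\in(0,w]$ of
\begin{equation}\label{eq:kappa}
\alpha(1+\eta)^2(w-k)^2=4\eta\,k(1+k),
\end{equation}
and set $\kappa=\kappa_1$. If $\eta=0$, then $\kappa_\alpha=w$. If $\eta>0$, then
\[
\kappa_\alpha=\frac{2\alpha\beta w^2}{1+2\alpha\beta w+\sqrt{1+4\alpha\beta w(1+w)}},\qquad\text{where }\beta=\frac{(1+\eta)^2}{4\eta}\ge1 .
\]
By \eqref{eq:kappa}, this is strictly increasing in $\alpha\beta$. Hence $\kappa$ is smallest exactly at $\eta=1$, where it equals $w^2/(1+2w)$.

\subsection{The distribution shift caused by guidance}

\begin{theorem}\label{thm:shift}
Let $\eta\ge0$, $t\in[\delta,T]$ and $1<\alpha\le1+1/w$. Then
\[
D_{KL}(\rho_t\|p_t)\le\kappa\log K,\qquad D_\alpha(\rho_t\|p_t)\le\kappa_\alpha\log K,
\]
and every Borel set $S$ satisfies
\begin{equation}\label{eq:sets}
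\rho_t(S)\le\big(K^{\kappa_\alpha}p_t(S)\big)^{1-1/\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Write $k=\kappa_\alpha$. We first compare the samplers of weights $w$ and $k$, and then pass to the marginals.

\textbf{Step I:} We construct a positive continuous adapted process $Z$ such that, for all Borel $f\ge0$ and all $\Lambda>0$,
\begin{gather}
\E^w\big[f(Y_\tau)/Z_\tau\big]\le K^k\int f\,p_{T-\tau}\,dx,\label{eq:Z1}\\
\E^w\big[Z_\tau^{\alpha-1}\big]\le1,\qquad\PP^w\Big(\sup_\tau Z_\tau>\Lambda\Big)\le\Lambda^{1-\alpha}.\label{eq:Z2}
\end{gather}
Suppose that $\eta>0$. Under $\PP^w$, set
\[
M_\tau=\sqrt\beta\,(w-k)\int_0^\tau\bar a(Y_\sigma,\sigma)\cdot dB_\sigma,\qquad
Z_\tau=\ell_T(Y_0)^{-k}\exp\Big(M_\tau-\frac{\alpha-1}2\langle M\rangle_\tau\Big).
\]
By Girsanov's theorem (Lemma \ref{lem:girsanov}), the density of $\PP^k$ with respect to $\PP^w$ up to time $\tau$ is $\exp(-M_\tau-\frac12\langle M\rangle_\tau)$. Equation \eqref{eq:kappa} says precisely that
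\begin{equation}\label{eq:balance}
\alpha\langle M\rangle_\tau=k(1+k)A_\tau .
\end{equation}
In words, the residual of $u_k$ covers the cost of raising the weight from $k$ to $w$. Consequently,
\[
\E^w\big[f(Y_\tau)/Z_\tau\big]=\E^k\Big[\ell_T(Y_0)^k\exp\big(\tfrac12k(1+k)A_\tau\big)f(Y_\tau)\Big].
\]
Lemma \ref{lem:FK} and the bound $\ell_t\le K$ now give \eqref{eq:Z1}. If $\eta=0$, then $k=w$, and we take $M=0$ in the definition of $Z$. In this case \eqref{eq:Z1} follows from Lemma \ref{lem:FK} because $A_\tau\ge0$.

In both cases, $Z^{\alpha-1}$ is $Z_0^{\alpha-1}$ times the stochastic exponential of $(\alpha-1)M$. Since $k(\alpha-1)\le1$, Jensen's inequality gives
\[
\E^w\big[Z_0^{\alpha-1}\big]=\int\Big(\frac{q_T}{p_T}\Big)^{k(\alpha-1)}p_T\,dx\le1 .
\]
So $Z^{\alpha-1}$ is a nonnegative supermartingale with mean at most one, which proves \eqref{eq:Z2}.

\textbf{Step II:} Let $\alpha'=\alpha/(\alpha-1)$ and $\tau=T-t$. By H\"older's inequality, \eqref{eq:Z1} and \eqref{eq:Z2},
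\[
\int f\,d\rho_t\le\E^w\big[f(Y_\tau)^{\alpha'}/Z_\tau\big]^{1/\alpha'}\,\E^w\big[Z_\tau^{\alpha-1}\big]^{1/\alpha}\le K^{k/\alpha'}\|f\|_{L^{\alpha'}(p_t)} .
\]
Indicator functions give \eqref{eq:sets}. By duality, $\|\rho_t/p_t\|_{L^\alpha(p_t)}\le K^{k/\alpha'}$, which is the R\'enyi bound. Finally, $D_{KL}\le D_\alpha$, and $\kappa_\alpha\to\kappa$ as $\alpha\downarrow1$.
\end{proof}

\begin{remark}
Suppose that $p_\delta$ satisfies Talagrand's inequality $W_2^2(\cdot,p_\delta)\le2C\,D_{KL}(\cdot\|p_\delta)$ for the Wasserstein 2-distance, as a Gaussian with covariance at most $CI$ does. Then $W_2^2(\rho_\delta,p_\delta)\le2C\kappa\log K$. For fixed $C$ and $w$, the mean squared distortion per coordinate therefore vanishes whenever $\log K=o(d)$. This is a rigorous form of the high-dimensional effect described in \cite{Pav25}. It holds for every $\eta$, whatever the other classes are.
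\end{remark}

\subsection{Guided sampling with learned scores}

\begin{theorem}\label{thm:score}
Let $\eta>0$ and $1<\alpha\le1+1/w$. Then
\[
\TV(\rho^\theta_\delta,\rho_\delta)\le2\Big(\beta(1+w)^2K^{\kappa_\alpha}\varepsilon^2\Big)^{\frac{\alpha-1}{2\alpha-1}}+\TV(p_T,\pi).
\]
In particular, if $\varepsilon^2\le K^{-\xi}$ with $\xi>\kappa$, then the first term is at most $CK^{-c}$, where $C,c>0$ depend only on $w$, $\eta$ and $\xi$.
\end{theorem}

\begin{proof}
At the price of $\TV(p_T,\pi)$, we may start the approximate sampler from $p_T$. Set $X=\beta(1+w)^2K^{\kappa_\alpha}\varepsilon^2$. Let $\vartheta$ be the first time at which $Z$ exceeds $\Lambda$, or $T-\delta$ if this never happens. On $\{\tau<\vartheta\}$ we have $1\le\Lambda/Z_\tau$. Hence \eqref{eq:Z1} and \eqref{eq:basic} give
\[
\E^w\Big[\beta\int_0^\vartheta|\bar e_\theta(Y_\tau,\tau)|^2d\tau\Big]\le\beta\Lambda K^{\kappa_\alpha}\int_\delta^T\!\!\int|e_\theta|^2p_t\,dx\,dt\le2\Lambda X .
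\]
By Lemma \ref{lem:girsanov} and \eqref{eq:Z2}, the distance between the two path laws is at most $\Lambda^{1-\alpha}+\sqrt{\Lambda X}$. Choose $\Lambda=X^{-1/(2\alpha-1)}$, or let $\Lambda\to\infty$ if $X=0$. For the last assertion, take $\alpha$ so close to one that $\kappa_\alpha<\xi$.
\end{proof}

\begin{remark}
For $\eta=1$, Theorems \ref{thm:shift} and \ref{thm:score} also hold for any locally Lipschitz guidance schedule $\tilde w(x,t)\in[0,w]$. Indeed, $\alpha\le1+1/w$ then forces $k=\kappa_\alpha\le w/2$, so that $|\tilde w-k|\le w-k$. If $M$ is defined with $\tilde w-k$ inside the integral, \eqref{eq:balance} becomes $\alpha\langle M\rangle_\tau\le k(1+k)A_\tau$. This inequality is all that \eqref{eq:Z1} requires.
\end{remark}

\subsection{Guided sampling in discrete time}

We now take $\eta=1$. Let $t_j=T(1+h)^{-j}$ for $0\le j\le n$, with $h$ determined by $t_n=\delta$. The guided DDPM sampler \cite{Ho20} starts from $y_0\sim\pi$ and sets
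\begin{equation}\label{eq:ddpm}
y_{j+1}=y_j+(t_j-t_{j+1})\,s_\theta(y_j,t_j)+\sqrt{t_{j+1}(t_j-t_{j+1})/t_j}\;g_j,
\end{equation}
where the $g_j$ are independent standard Gaussian vectors. The discrete counterpart of \eqref{eq:eps} is $\varepsilon_n^2=h\sum_{j<n}t_j\mathcal E(t_j)$.

\begin{theorem}\label{thm:ddpm}
Let $\eta=1$, $1<\alpha\le1+1/w$, $\gamma\in(0,1)$ and $T\ge(m_1/\gamma)^2$. Put $J=1+\log_2(T/\delta)$ and $r=1+(1+w)\log(K/\gamma)$. There is a universal constant $C$ such that, if
\[
n\ge\frac{C(1+w)^2J^2r^2(d+r)}{\gamma^2}\qquad\text{and}\qquad
\varepsilon_n^2\le\frac{\gamma^{3+1/(\alpha-1)}}{8(1+w)^2}\,K^{-\kappa_\alpha},
\]
then the law of $y_n$ is within $5\gamma$ of $\rho_\delta$ in total variation.
\end{theorem}

\begin{proof}
By \eqref{eq:basic}, starting from $p_T$ instead of $\pi$ costs at most $\gamma/2$. For a path $Y$, write $m_p(t)=Y_{T-t}+t\nabla\log p_t(Y_{T-t})$, and define $m_q(t)$ likewise. The exact drift is
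\[
\frac{(1+w)m_p(t)-wm_q(t)-Y_{T-t}}{t}.
\]
The update \eqref{eq:ddpm} is the exact transition of the SDE with unit noise whose drift is $\big(y_j+t_js_\theta(y_j,t_j)-Y_{T-t}\big)/t$ for $t\in(t_{j+1},t_j]$, where $y_j=Y_{T-t_j}$. The time integral $\mathcal A$ of the squared difference between these drifts satisfies
\[
\mathcal A\le2Q_\theta+4(1+w)^2(Q_p+Q_q),
\]
where
\begin{equation}\label{eq:Q}
Q_\theta=h\sum_{j<n}t_j|e_\theta(Y_{T-t_j},t_j)|^2,\qquad
Q_p=\sum_{j<n}\int_{t_{j+1}}^{t_j}|m_p(t)-m_p(t_j)|^2\frac{dt}{t^2},
\end{equation}
and $Q_q$ is defined likewise. By Lemma \ref{lem:girsanov}, it suffices to show that $\PP^w(\mathcal A>\gamma^2)\le4\gamma$.

\textbf{Step I:} Take $\Lambda=\gamma^{-1/(\alpha-1)}$. We apply Markov's inequality on the event $\{\sup Z\le\Lambda\}$. By \eqref{eq:Z1}, \eqref{eq:Z2} and \eqref{eq:basic},
\[
\PP^w\big(2Q_\theta>\gamma^2/2\big)\le\gamma+8\gamma^{-2}\Lambda(1+w)^2K^{\kappa_\alpha}\varepsilon_n^2\le2\gamma .
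\]

\textbf{Step II:} Let $\PP_p$ and $\PP_q$ be the laws of $(x_{T-\tau})_\tau$ when $x_0\sim p_0$ and $x_0\sim q_0$. Then $\PP_p\le K\PP_q$, and $\PP_p=\PP^0$ by time reversal \cite{HP86}. Under $\PP^0$, It\^o's formula and $R[\log p]=R[\log q]=0$ give
\[
d\log\ell_{T-\tau}(Y_\tau)=\bar a\cdot dB_\tau+\tfrac12|\bar a|^2d\tau .
\]
Girsanov's formula therefore takes the form
\begin{equation}\label{eq:pathratio}
\frac{d\PP^w}{d\PP_p}=\Big(\frac{\ell_\delta(Y_{T-\delta})}{\ell_T(Y_0)}\Big)^w\exp\big(-\tfrac12w(1+w)A_{T-\delta}\big)\le\Big(\frac K{\ell_T(Y_0)}\Big)^w .
\end{equation}
Moreover, $\PP^w(\ell_T(Y_0)<\gamma)=\int_{\{p_T<\gamma q_T\}}p_T\le\gamma$.

For large $C$ we have $h\le2J/n\le1$. Set $H=64hJr^2(d+2r)$. By Lemma \ref{lem:square} and Markov's inequality, both $\PP_p(Q_p>3H)$ and $\PP_q(Q_q>3H)$ are at most $\exp(-r)$. Thus
\[
\PP^w(Q_p+Q_q>6H)\le\gamma+(K/\gamma)^w(1+K)\exp(-r)\le2\gamma .
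\]
For large $C$ we also have $24(1+w)^2H\le\gamma^2/2$. Together with Step I, this gives $\PP^w(\mathcal A>\gamma^2)\le4\gamma$.
\end{proof}

\section{An example attaining the exponent}\label{sec:example}

We now show that $\kappa$ is optimal. In the example, the class and the remaining data have densities that vanish like two different powers at the edge of their common support. Guidance holds the particles near this edge over many scales of noise.

\begin{theorem}\label{thm:sharp}
Let $w>0$, $\eta\ge0$ and $0<\xi<\kappa$. There is $\delta\in(0,1)$ with the following property. For every sufficiently large $K$, there are laws $p_0,p_0',q_0$ on $\R$ with $p_0,p_0'\le Kq_0$, and a half-line $S$, such that
\begin{equation}\label{eq:close}
p_\delta(S)\le K^{-\xi},\qquad
\int_0^\infty\!\!\int|\nabla\log p_t-\nabla\log p_t'|^2p_t'\,dx\,dt\le K^{-\xi}.
\end{equation}
The guided distributions $\rho$ of $(p_0,q_0)$ and $\rho'$ of $(p_0',q_0)$ satisfy
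\[
\rho_\delta(S)\to1\quad\text{and}\quad\rho'_\delta(S)\to0\qquad\text{as }K\to\infty,\text{ uniformly in }T\ge1 .
\]
\end{theorem}

Since $D_{KL}(\rho_\delta\|p_\delta)\ge\rho_\delta(S)\log(1/p_\delta(S))-\log2$, the constant $\kappa$ in Theorem \ref{thm:shift} cannot be lowered.

The exponent in Theorem \ref{thm:score} cannot be lowered either. The scores $(\nabla\log p,\nabla\log q)$ have error $\varepsilon^2\le K^{-\xi}$ for both pairs of laws, while $\TV(\rho_\delta,\rho'_\delta)\to1$. Any algorithm that sees only these scores therefore has error at least $\frac12-o(1)$ on one of the pairs. If the true class is $p_0'$ and $T$ is so large that $\TV(p_T,\pi)\to0$, the usual guided sampler has error tending to one. Both scores come from potentials with zero residual, so a Fokker--Planck penalty would not exclude them.

\begin{proof}
Fix $k\in(\xi,\kappa)$. We construct a barrier for a limiting drift, realise that drift with Gamma distributions, and show that the sampler stays below the barrier. The last step estimates the probabilities in the statement.

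\textbf{Step I:} For $c>0$, let $F_c(z)=\frac12(z+\sqrt{z^2+4c})$ be the positive root of $F(F-z)=c$. It is increasing and 1-Lipschitz in $z$, and it tends to zero as $z\to-\infty$. Define
\[
G(z,\lambda,\mu)=-\eta z+(1+\eta)\big[(1+w)F_k(z-\lambda)-wF_{k+1}(z-\mu)\big].
\]
For $v>0$, put
\[
v'=\frac{k(k+1)}v,\qquad b=\sqrt{\frac v{(k+v)(k+1+v)}},\qquad z=b(v'-v).
\]
Substitution in the defining quadratics shows that $F_k(z)=b(v'+k)$ and $F_{k+1}(z)=b(v'+k+1)$. Therefore
\[
G(z,0,0)=b\Big[\frac{k(k+1)}v+\eta v-(1+\eta)(w-k)\Big].
\]
The infimum of the bracket over $v>0$ is $2\sqrt{\eta k(k+1)}-(1+\eta)(w-k)$. This is negative because $k<\kappa$. Hence there are $z_*\in\R$, $g>0$ and $\zeta\in(0,1)$ such that $G(z,0,0)\le-5g$ on $[z_*,z_*+\zeta]$.

Set $z_1=\max(z_*,0)+1$, $z_2=z_1+1$ and $\sigma_1=(z_1-z_*)/g$. The barrier is
\[
\psi(\sigma)=\max(z_*,z_1-g\sigma),\qquad\sigma\ge0 .
\]
Choose $\mu>0$ with $(1+\eta)w\mu\le g$. Then choose $\lambda>\max(\mu,2k)$ so large that
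\[
(1+\eta)(1+w)F_k\big(z_2-\lambda e^{-\sigma_1/2}\big)\le g .
\]
We claim that
\begin{equation}\label{eq:barrier}
G\big(z,\lambda e^{-\sigma/2},\mu e^{-\sigma/2}\big)\le-3g\qquad\text{whenever }\psi(\sigma)\le z\le\psi(\sigma)+\zeta .
\end{equation}
Replacing the third argument by zero changes $G$ by at most $g$. If $\sigma\ge\sigma_1$, then $G(z,\lambda e^{-\sigma/2},0)\le G(z,0,0)\le-5g$. If $\sigma\le\sigma_1$, we use $z_*\le z\le z_2$ to obtain
\[
G(z,\lambda e^{-\sigma/2},0)\le g-\eta z_*-(1+\eta)wF_{k+1}(z_*)\le g+G(z_*,0,0)\le-4g .
\]
This proves \eqref{eq:barrier}. None of the constants chosen so far depends on $\delta$ or $K$.

\textbf{Step II:} Let $C_1=(k+1)\lambda^k\mu^{-k-1}/F_{k/2}(z_*-\lambda)$. For $\delta<\min(1,C_1^2)$, to be fixed in Step IV, define the real number $N$ by
\[
K=\big(2C_1/\sqrt\delta\big)^N .
\]
Then $N\to\infty$ as $K\to\infty$, and we assume that $N\ge\max(1,2/k)$ and $K\ge4$. Let $p_0$ be the Gamma law with shape $kN$ and rate $\lambda\sqrt N$. Let $\tilde q_0$ be the Gamma law with shape $(k+1)N$ and rate $\mu\sqrt N$, and set
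\[
q_0=(2/K)\,p_0+(1-2/K)\,\tilde q_0 .
\]

Consider a Gamma prior with shape $c>1$ and rate $\varrho$. The posterior density of $x_0$ given $x_t=x$ is proportional to $y^{c-1}\exp(-(y-x')^2/(2t))$ on $y>0$, where $x'=x-\varrho t$. Integration by parts under this density gives
\[
\E[y(y-x')]=ct,\qquad\E[y-x']=(c-1)t\,\E[1/y].
\]
By Jensen's inequality, the posterior mean $m$ satisfies $(c-1)t\le m(m-x')\le ct$.

Write $x=\sqrt{Nt}\,z$. Denote the posterior means under $p_0$ and $\tilde q_0$ by $\sqrt{Nt}\,f$ and $\sqrt{Nt}\,\tilde f$. The preceding bounds become
\begin{equation}\label{eq:means}
\begin{aligned}
F_{k-1/N}(z-\lambda\sqrt t)&\le f\le F_k(z-\lambda\sqrt t),\\
F_{k+1-1/N}(z-\mu\sqrt t)&\le\tilde f\le F_{k+1}(z-\mu\sqrt t).
\end{aligned}
\end{equation}
In each line, the upper and lower bounds differ by at most $N^{-1/2}$. Each score equals $(m-x)/t$, with $m$ the corresponding posterior mean. Hence
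\begin{equation}\label{eq:drift}
\sqrt{t/N}\;\partial_xu_w=f-z-w(1-\omega)(\tilde f-f),\qquad\omega=\frac{2p_t}{Kq_t}\in[0,1].
\end{equation}

The ratio $\tilde q_0/p_0$ is increasing on $(0,\infty)$, so $\tilde f\ge f$ everywhere. Since $\Gamma((k+1)N)/\Gamma(kN)\le((k+1)N)^N$ and $\lambda>\mu$, we also have
\[
\frac{\tilde q_0}{p_0}(y)\ge\Big(\frac{\mu^{k+1}}{(k+1)\lambda^k}\,\frac y{\sqrt N}\Big)^N .
\]
The ratio $\tilde q_t/p_t$ is the posterior expectation of $\tilde q_0/p_0$ under $p_0$. For $z\ge z_*$ and $t\in[\delta,1]$, \eqref{eq:means} gives $f\ge F_{k/2}(z_*-\lambda)$. Jensen's inequality then yields $\tilde q_t/p_t\ge(\sqrt\delta/C_1)^N=2^N/K$. As $q_t\ge\tilde q_t/2$, we conclude that
\begin{equation}\label{eq:omega}
\omega\le2^{2-N}\qquad\text{for }z\ge z_*,\ t\in[\delta,1].
\end{equation}

\textbf{Step III:} Let $Y$ be the sampler of weight $w$ for $(p_0,q_0)$. For $t=e^{-\sigma}\in[\delta,1]$, put $X_\sigma=Y_{T-t}/\sqrt{Nt}$. Then
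\[
dX_\sigma=\tfrac12\Big[X_\sigma+(1+\eta)\sqrt{t/N}\,\partial_xu_w\Big]d\sigma+\sqrt{\eta/N}\,d\tilde B_\sigma
\]
for a Brownian motion $\tilde B$. By \eqref{eq:means}--\eqref{eq:omega}, the drift at $z$ converges to $\frac12G(z,\lambda e^{-\sigma/2},\mu e^{-\sigma/2})$ as $N\to\infty$, uniformly for $z\in[z_*,z_2]$ and $t\in[\delta,1]$. Recall \eqref{eq:barrier} and that $\psi'\ge-g$. For large $N$, the process $X-\psi$ therefore has nonpositive drift whenever it lies in $[0,\zeta]$.

To control $X_0$, let $Y^0$ be the unguided sampler with the same initial point and noise as $Y$. By \eqref{eq:drift} and $\tilde f\ge f$, guidance lowers the drift everywhere. The drifts are locally Lipschitz and the noise is additive, so Gronwall's inequality gives $Y\le Y^0$. By Lemma \ref{lem:FK} with weight zero, $Y^0_{T-1}$ has law $p_1$. This law has mean $k\sqrt N/\lambda<\sqrt N/2$ and variance $1+k/\lambda^2$. Hence $X_0\le1\le\psi(0)$ with probability tending to one.

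On that event, suppose that $X-\psi$ reaches $\zeta$. Between its last preceding zero and its first visit to $\zeta$, the drift is nonpositive. Thus $\sqrt{\eta/N}\,\tilde B$ must oscillate by at least $\zeta$ on $[0,\log(1/\delta)]$. For fixed $\delta$, the probability of this tends to zero. Since $\psi+\zeta\le z_2$, we obtain, uniformly in $T\ge1$,
\[
\rho_\delta(S)\to1\qquad\text{for }S=\big(-\infty,z_2\sqrt{N\delta}\,\big].
\]

\textbf{Step IV:} Write $D=\log(1/\delta)$. Let $p_0'$ be $p_0$ conditioned on $\{y>(z_2+D)\sqrt{N\delta}\}$, and let $\varpi$ be the mass that is removed. Under $p_0$, for every $s>0$,
\[
\E\, e^{-sx_0}=\big(1+s/(\lambda\sqrt N)\big)^{-kN}\le(\lambda\sqrt N/s)^{kN}.
\]
We apply Chernoff's bound with $s=\sqrt{N/\delta}$ and with $s=\sqrt{N/\delta}/(z_2+D)$, and we use the Gaussian tail bound for $p'_\delta$. This gives
\[
p_\delta(S)\le e^{(z_2+1/2)N}(\lambda\sqrt\delta)^{kN},\qquad
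\varpi\le e^N\big(\lambda(z_2+D)\sqrt\delta\big)^{kN},\qquad
p'_\delta(S)\le e^{-ND^2/2}.
\]
Recall that $\log K=N(D/2+\log(2C_1))$, and choose $\xi'\in(\xi,k)$. We can fix $\delta$ so small, independently of $N$, that
\[
p_\delta(S)\le K^{-\xi'},\qquad\varpi\le K^{-\xi'},\qquad p'_\delta(S)\le K^{-w-1}.
\]
For large $K$ we have $\varpi\le\frac12$, so $p_0'\le2p_0\le Kq_0$. Applying \eqref{eq:sets} to $(p_0',q_0)$ with $\alpha=1+1/w$ gives $\rho'_\delta(S)\le K^{-1/(1+w)}\to0$.

Finally, for laws on $\R$ with finite second moments, the relative de Bruijn identity \cite{Verdu10} states that the double integral in \eqref{eq:close} equals $2D_{KL}(p_0'\|p_0)$. Here this is $-2\log(1-\varpi)\le4K^{-\xi'}$, which is at most $K^{-\xi}$ for large $K$.
\end{proof}

\section{Conclusions}

A single exponent $\kappa$ governs both the distribution shift caused by classifier-free guidance and the score accuracy that stochastic guided samplers require. It arises from balancing the log-Fokker--Planck residual of a weaker potential against the cost of the remaining guidance. The ODE has more than twice the exponent of the reverse SDE. Solving \eqref{eq:kappa} for $w$ shows that, for $\eta>0$ and squared score error $K^{-\xi}$, the critical guidance weight is
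\[
w_c=\xi+\frac{2\sqrt\eta}{1+\eta}\sqrt{\xi(1+\xi)} .
\]
As $K\to\infty$, guided sampling succeeds for all data when $w<w_c$, and no algorithm succeeds for all data when $w>w_c$. These are worst-case statements, and particular data may tolerate larger errors. We have not treated the critical case $w=w_c$, and we do not claim that the step count in Theorem \ref{thm:ddpm} is optimal.

\appendix
\section{Auxiliary estimates}

\begin{lemma}\label{lem:growth}
For any law $p_0$, there is $C$ such that $|\nabla\log p_t(x)|\le C(1+|x|)$ on $\R^d\times[\delta,T]$.
\end{lemma}

\begin{proof}
Choose $b$ with $p_0(|x_0|\le b)\ge\frac12$. Since $t\nabla\log p_t(x)=\E[x_0-x\mid x_t=x]$, Jensen's inequality gives
\[
e^{t|\nabla\log p_t(x)|^2/2}\le\E\big[e^{|x_0-x|^2/(2t)}\,\big|\,x_t=x\big]=\frac{(2\pi t)^{-d/2}}{p_t(x)}\le2e^{(|x|+b)^2/(2t)} .
\]
Taking logarithms proves the claim.
\end{proof}

The next lemma is a stopped form of the argument used in \cite{Chen23}.

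\begin{lemma}\label{lem:girsanov}
Let $\eta>0$. Let $\PP$ and $\hat\PP$ be laws of solutions of $dY=b\,d\tau+\sqrt\eta\,dB$ and $dY=\hat b\,d\tau+\sqrt\eta\,dB$ on $[0,\tau_*]$, with the same initial law. Suppose that the drifts are non-anticipative and bounded on bounded sets of paths. Under $\PP$, set
\[
U_\tau=\eta^{-1/2}\int_0^\tau(\hat b-b)\cdot dB,\qquad\mathcal A_\tau=\langle U\rangle_\tau .
\]
Then the two laws are equivalent, with density process $\mathcal L=\exp(U-\mathcal A/2)$. For every stopping time $\vartheta\le\tau_*$ and every $\gamma>0$,
\[
\TV(\PP,\hat\PP)\le\PP(\vartheta<\tau_*)+\tfrac12\sqrt{\E\mathcal A_\vartheta},\qquad
\TV(\PP,\hat\PP)\le\PP(\mathcal A_{\tau_*}>\gamma^2)+\tfrac\gamma2 .
\]
\end{lemma}

\begin{proof}
Both drifts are square integrable in time along every continuous path. Under this condition, both laws are equivalent to that of $Y_0+\sqrt\eta B$, with the Girsanov densities \cite[Chapter 7]{LS01}. This proves the first claim. Next,
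\[
\TV(\PP,\hat\PP)=\E(1-\mathcal L_{\tau_*})_+\le\PP(\vartheta<\tau_*)+\E(1-\mathcal L_\vartheta)_+ .
\]
The last term is the total variation distance between the laws stopped at $\vartheta$. If $\E\mathcal A_\vartheta<\infty$, their Kullback--Leibler divergence is $-\E\log\mathcal L_\vartheta=\frac12\E\mathcal A_\vartheta$. Pinsker's inequality gives the first bound. For the second, stop when $\mathcal A$ first exceeds $\gamma^2$.
\end{proof}

\begin{lemma}\label{lem:square}
Let $h\le1$ and $r\ge1$. The functional $Q_p$ in \eqref{eq:Q} satisfies $\|Q_p\|_{L^r(\PP_p)}\le64hJr^2(d+2r)$. The same bound holds for $Q_q$ under $\PP_q$.
\end{lemma}

\begin{proof}
Under $\PP_p$, the process $m_p(t)=\E[x_0\mid x_s,\,s\ge t]$ is a martingale as $t$ decreases. Group the indices $j<n$ according to the interval $(2^{-i-1}T,2^{-i}T]$ that contains $t_j$. There are at most $J$ nonempty groups. Fix one of them, $I$, and let $t_*$ be its largest time. Substituting $t=t_j(1+h)^{-v}$, we bound its contribution to $Q_p$ by
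\[
\frac{4h}{t_*}\int_0^1V(v)\,dv,\qquad V(v)=\sum_{j\in I}\big|m_p\big(t_j(1+h)^{-v}\big)-m_p(t_j)\big|^2 .
\]
For fixed $v$, the summands are squared increments of $m_p-m_p(t_*)$ over non-overlapping intervals.

Burkholder's inequality \cite{Burk88} states that the square function of a Hilbert space valued martingale has $L^{2r}$ norm at most $2r-1$ times that of its terminal value. We may take the terminal value to be
\[
x_0-m_p(t_*)=\E[W_{t_*}\mid x_{t_*}]-W_{t_*},
\]
whose $L^{2r}$ norm is at most $2\sqrt{t_*(d+2r)}$. Hence $\|V(v)\|_{L^r}\le16r^2t_*(d+2r)$. Minkowski's inequality in $v$ and over the groups completes the proof. The argument for $q$ is identical.
\end{proof}

\end{document}
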